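# Sharp equilibrium selection in supermodular games with randomly disturbed payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study noisy best response evolution in finite supermodular games with totally ordered strategies and a common Poisson revision rate. Payoff shocks obey an exponential tail condition, which holds for logit, probit, and all other admissible log-concave shocks. We prove that a subsidy $\delta$ to higher strategies, combined with a speed bias $w$ in favor of upward switches, multiplies the stationary odds of every increasing event by at least $\exp(\frac14\sqrt{w\delta/\kappa})$, where $\kappa$ is the noise level. The bound requires no potential function and does not depend on the number of players, the payoffs, or the pattern of interaction. Hence, when noise is small and the two parameters vary together, each player nearly always uses one fixed strategy, which is a best response, except near a few critical parameter values. Without the speed bias, a single equilibrium is selected for most subsidies in two limits: small noise in a fixed game, and large populations under any admissible noise. The uniform result fails for long-tailed shocks.

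*JEL classification:* C72; C73

*Keywords:* Evolutionary game theory; Equilibrium selection; Supermodular games; Sharp thresholds

## 1. Introduction

Games with strategic complementarities often have many strict equilibria. Since the work of Foster and Young [9], Kandori et al. [13], and Young [23], one attraction of stochastic evolution has been its promise to say which of them will be observed. Noise makes play ergodic, so that a single stationary distribution describes the long run. But ergodicity does not make this distribution a sharp prediction. It may divide its mass among several equilibria, or describe a society that fluctuates forever.

Hofbauer and Sandholm [12] study agents who revise at random times and optimize against randomly disturbed payoffs. Building on Benaïm and Hirsch [2], they show that in irreducible supermodular population games, the stationary distribution of a large population concentrates on the *set* of stable perturbed equilibria. They mention equilibrium selection as a prospect, and they leave local interaction aside.

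Selection results in this literature mostly come from one of two computations. The first uses reversibility, as with logit choice in potential games [6,17]. The second fixes the game and finds the asymptotics of the stationary distribution as noise vanishes or populations grow [3,14,19,22]. Neither applies to a large society with arbitrary asymmetric interactions, in which noise is small but many players are making mistakes at every moment.

In this paper we prove a selection theorem that is uniform over all finite supermodular games with totally ordered strategies. We add two parameters to the model of [12]. The *tilt* $h$ is a subsidy to higher strategies, and the *speed bias* $\theta$ makes upward switches slightly faster than downward ones. Under an exponential tail condition on the shocks, Theorem 3.1 shows that raising $h$ by $\delta$ and $\theta$ by $w$ raises the stationary log odds of every increasing event by at least
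$$\tfrac14\sqrt{w\delta/\kappa},$$
where $\kappa$ is the noise level. No feature of the game enters this bound.

Selection follows when noise is small and the parameters move together along a line. A player with $k+1$ strategies then has at most $k$ critical parameter values. Away from these values and the ends of the parameter range, he nearly always plays one fixed strategy, and it is nearly always a best response (Theorem 4.2). A medium run version shows that for most parameter values, after a time that does not depend on the number of players, a player's behavior at any later date can be forecast from the current state (Theorem 4.1).

The speed bias may vanish with the noise, but our uniform results do use it. We dispense with it in the two classical limits. For most tilts, a single Nash equilibrium is selected in any fixed game when noise is small (Theorem 4.3). Likewise, a single perturbed equilibrium is selected in the large populations of [12], without irreducibility or a tail condition (Theorem 4.4). Our theorems show that selection occurs. They do not identify the selected equilibrium, which may depend on the noise and the population size.

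The closest antecedents of Theorem 3.1 concern measures that can be written down. For product measures, the corresponding inequality is due to Moore and Shannon [18], and Bobkov and Houdré [8] determine the tails needed for dimension-free bounds of this kind. For the Gibbs measures generated by logit choice in supermodular potential games, it follows from the FKG inequality; see Grimmett [11, Chapter 2]. Irreversible systems lack this structure, and on infinite lattices they can sustain two phases over an open set of parameters [4]. Sharp thresholds for such systems have been obtained from bounds on individual influences, following Russo [21]; see, for example, van den Berg [5]. Our Theorem 4.4 uses that principle. Theorem 3.1 cannot, since a single player may determine what everyone else does.

Its proof rests instead on a commutation inequality between upward and downward moves. Treating these moves separately is a familiar way to construct paths to equilibrium [15,16], and Peres and Winkler [20] compare update schedules in monotone Gibbs systems. We combine the inequality with semigroup interpolation, in the manner of Bakry and Émery [1], and with a stopping argument.

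Section 2 presents the model and Section 3 the main inequality. Section 4 derives the selection theorems. Section 5 examines the role of the assumptions. The Appendix contains the proofs.

## 2. The model

### 2.1. Supermodular games

There are $n$ players. Player $i$ has strategy set $S^i=\{0,\dots,k_i\}$ with $k_i\ge1$, and the set of profiles $S=\prod_iS^i$ is ordered coordinatewise. Throughout, "increasing" means weakly increasing, and an event $A\subseteq S$ is increasing if its indicator function is.

At profile $x$, player $i$ assigns payoff $F^i_s(x)$ to strategy $s$. The game is *supermodular* if
$$F^i_l(x)-F^i_{l-1}(x)\text{ is increasing in }x\text{ for all }i\text{ and all }1\le l\le k_i.\tag{SC}$$
In the game with *tilt* $h\in\mathbf R$, strategy $s$ earns $F^i_s(x)+hs$. Best responses and Nash equilibria always refer to the tilted game.

*Normal form games.* If $F^i$ does not depend on $x_i$, then (SC) is the usual condition of increasing differences. An example is local interaction with two strategies, where $F^i_1(x)-F^i_0(x)=\sum_{j\ne i}g_{ij}x_j-c_i$ and $g_{ij}\ge0$. The network $g$ may be directed, so there need be no potential function.

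*Population games.* Let population $p$ consist of $Nm^p$ agents, and let $y(x)$ list the numbers of agents in each population playing each strategy, divided by $N$. Let the payoffs $F^p(y)$ be continuously differentiable in $y$. The population game is supermodular in the sense of [12] if each difference $F^p_l-F^p_{l-1}$ increases when mass moves from any strategy to the next higher one. Setting $F^i(x)=F^p(y(x))$ for each agent $i$ in population $p$ then gives a game satisfying (SC).

### 2.2. Evolution with randomly disturbed payoffs

A revising player $i$ draws a fresh shock $\varepsilon$ from a distribution $\nu^i$ on $\mathbf R^{k_i+1}$. His choice $b^i(x,\varepsilon)$ is the largest maximizer of $F^i_s(x)+hs+\varepsilon_s$. By (SC), it is increasing in $x$. Write
$$B^i_s(x)=\nu^i\big(b^i(x,\varepsilon)=s\big),\qquad p^i_l(x)=\nu^i\big(b^i(x,\varepsilon)\ge l\big).$$

All shock distributions are assumed *admissible*: they have continuous, strictly positive densities, and their choice probabilities are continuously differentiable in the payoff vector. Apart from continuity of the density, this is the assumption of [12].

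Given a *speed bias* $\theta\in[-\frac12,\frac12]$, play is a continuous time Markov chain $X_t$ on $S$. At profile $x$, player $i$ switches to strategy $s$ at rate
$$(1+\theta)B^i_s(x)\ \text{ if }s>x_i,\qquad(1-\theta)B^i_s(x)\ \text{ if }s<x_i.$$
When $\theta=0$, each player revises at the times of a rate 1 Poisson process. If also $h=0$ and the game is a population game, then $y(X_t)$ is the process of [12]. The chain is irreducible, and we denote its stationary distribution by $\mu^{\theta,h}$.

### 2.3. The noise level

For a payoff vector $\pi$ and a strategy $l\ge1$, let
$$q(z)=\nu^i\Big(z+\max_{s\ge l}(\pi_s+\varepsilon_s)>\max_{s<l}(\pi_s+\varepsilon_s)\Big).\tag{1}$$
This is the probability of choosing at least $l$ when all such strategies receive a bonus $z$. The shocks have *noise level at most* $\kappa>0$ if
$$q(z)\big(1-q(z)\big)\le\kappa\,q'(z)\quad\text{for all }i,\ \pi,\ l,\text{ and }z.\tag{N}$$
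In words, a bonus of $\kappa$ raises the log odds of the favored strategies by at least one. Multiplying the shocks by $\eta>0$ multiplies $\kappa$ by $\eta$.

**Lemma 2.1.** *Logit choice with parameter $\eta$ satisfies* (N) *with $\kappa=\eta$, for any number of strategies. Every admissible distribution with a log-concave density, and in particular every nondegenerate normal distribution, satisfies* (N) *for some finite $\kappa$.*

We also let $\alpha>0$ be the minimum of $\nu^i(\varepsilon_{s'}>\varepsilon_s)$ over all $i$ and $s\ne s'$. It is unaffected by rescaling, and it equals $\frac12$ for i.i.d. or centered normal shocks. By its definition,
$$1-B^i_s(x)\ge\alpha\quad\text{whenever }s\text{ is not a best response to }x.\tag{2}$$

## 3. Analysis of the stationary distribution

For an event $A\ne\emptyset,S$, define the stationary log odds
$$\Lambda_A(\theta,h)=\log\frac{\mu^{\theta,h}(A)}{1-\mu^{\theta,h}(A)}.$$

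**Theorem 3.1.** *Suppose that the game is supermodular and that the shocks satisfy* (N). *Let $A\ne\emptyset,S$ be increasing. If $-\frac12\le\theta_0<\theta_1\le\frac12$ and $h_0<h_1$, then*
$$\Lambda_A(\theta_1,h_1)-\Lambda_A(\theta_0,h_0)\ \ge\ \frac14\sqrt{\frac{(\theta_1-\theta_0)(h_1-h_0)}{\kappa}}.$$

To understand the theorem, note that play is uncertain for two reasons: the shocks are random, and so is the order of revisions. By (N), uncertainty of the first kind makes outcomes sensitive to $h$. Uncertainty of the second kind is the difficulty. The order of revisions remains fully random as noise vanishes, and it has no evident connection with payoffs.

The order matters only when some players wish to switch. Call the total absolute effect of these desired switches on the probability of $A$ at a distant date the *pending influence*. In a supermodular game, an upward move by one player followed by a downward move by another leads to a higher profile than the same moves in the opposite order. We deduce that pending influence can grow in expectation only through shocks, and only by an amount bounded by the sensitivity of the outcome to $h$.

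There are then two possibilities. Pending influence may become large at some time, but this is unlikely unless the probability of $A$ is sensitive to $h$. Or it may always stay small. In that case the order of revisions can decide the outcome only through a great many small steps, and a slight bias in their direction is decisive.

## 4. Selection theorems

In Sections 4.1 and 4.2 the two parameters move together. Fix $\omega>0$ and a compact interval $I$ on which $\omega|h|\le\frac12$, and set
$$\theta=\omega h\quad(h\in I),\qquad\sigma=4\sqrt{\kappa/\omega}.\tag{3}$$
The bounds are informative when $\kappa$ is small relative to $\omega$. For instance, if $\omega=\sqrt\kappa$, then the speed bias and $\sigma=4\kappa^{1/4}$ both vanish with the noise.

### 4.1. Selection in the medium run

For $T\le t$, let $\hat x_i$ be the largest strategy $l$ with $P(X_{t,i}\ge l\mid X_T)\ge\frac12$. This is a forecast, made at time $T$, of player $i$'s strategy at time $t$.

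**Theorem 4.1.** *Assume* (SC), (N), *and* (3). *For every initial profile, every player $i$, and all $0<T\le t$,*
$$\int_IP(X_{t,i}\ne\hat x_i)\,dh\le2k_i\Big(\sigma+\frac{2}{\omega\sqrt T}\Big),$$
$$\int_IP(X_{t,i}\text{ is not a best response to }X_t)\,dh\le\frac{k_i}{\alpha}\Big(4\kappa+\frac1{\omega t}\Big).$$

The first bound is uniform in $t$. It therefore covers the long intermediate horizons over which play passes from one equilibrium to another. The times of these passages are random, but for any given horizon there are few tilts at which their randomness matters.

### 4.2. Selection in the long run

**Theorem 4.2.** *Assume* (SC), (N), *and* (3). *For each player $i$ there are an increasing function $x^*_i:I\to S^i$ and at most $k_i$ critical tilts with the following property. If $d_i(h)$ is the distance from $h$ to the nearest of these tilts or endpoints of $I$, then*
$$\mu^{\theta,h}\big(x_i=x^*_i(h),\text{ and }x_i\text{ is a best response to }x\big)\ \ge\ 1-\frac7\alpha\,e^{-d_i(h)/\sigma}.$$
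*In particular, if $\zeta=\frac7\alpha\sum_ie^{-d_i(h)/\sigma}<1$, then $x^*(h)$ is a Nash equilibrium and has stationary probability at least $1-\zeta$.*

The displayed bound does not involve the number of players. It thus applies to societies so large that some players are always making mistakes, and exact equilibrium is almost never observed.

In a population game, symmetry gives all members of a population the same critical tilts and the same selected strategy. The total number of critical tilts is then less than the total number of strategies, whatever the value of $N$. Away from these tilts and the endpoints of $I$, nearly all members of each population play its selected strategy and are best responding. Since the estimate holds for each population size and noise level, it does not depend on an order of limits, although the selected state may.

### 4.3. Selection without a speed bias

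We now set $\theta=0$, so that the process is that of [12] in the tilted game. In a fixed game, selection persists with a constant that depends on the number of profiles.

**Theorem 4.3.** *Assume* (SC) *and* (N), *and let $\theta=0$. Then the conclusion of Theorem 4.2 holds on every compact interval $I$, with $\sigma=192|S|\kappa$.*

In large populations, noise need not be small. For a population game, let $\tilde B^{p,h}(y)$ be the vector of choice probabilities of population $p$ at state $y$ and tilt $h$. The *perturbed equilibria* $PE(h)$ are the rest points of the perturbed best response dynamic
$$\dot y^p=m^p\tilde B^{p,h}(y)-y^p.\tag{P}$$
Let $E^{N,h}$ denote expectation under the stationary distribution with population size parameter $N$.

**Theorem 4.4.** *Fix a supermodular population game, admissible shock distributions $\nu^p$, and a compact interval $I$, and let $\theta=0$. There is a constant $C$ such that for all $N$,*
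$$\int_IE^{N,h}\big|y-E^{N,h}y\big|^2\,dh\le\frac{C}{\sqrt N}.$$
*Moreover,*
$$\lim_{N\to\infty}\int_I\ \min_{y^*\in PE(h)}E^{N,h}|y-y^*|\,dh=0.$$

Theorem 4.2(iii) of [12] confines long run play to a set of equilibria at every tilt. Theorem 4.4 confines it to a single equilibrium at most tilts. It requires neither (N), nor irreducibility, nor finiteness of $PE(h)$.

## 5. Contrasting light and heavy tailed disturbances

The convergence theorems of [12] hold for every admissible noise distribution, and so does Theorem 4.4. Selection that is uniform over games is different. Suppose that there are two strategies, and let $H(z)$ be the probability that $\varepsilon_1-\varepsilon_0>z$. The shocks are *long-tailed* if $H(z+c)/H(z)\to1$ as $z\to\infty$ for every $c$. This property holds for polynomial tails and is preserved by rescaling.

**Proposition 5.1.** *Suppose that all players have the same admissible long-tailed shocks, on any scale. For every compact interval $I$ there is a supermodular game in which half of the players use each of their two strategies with stationary probability at least $\frac1{100}$, for all $h\in I$ and all $|\theta|\le\frac12$.*

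With two strategies, (N) holds for some $\kappa$ exactly when the hazard rates of both tails of $\varepsilon_1-\varepsilon_0$ are bounded away from zero. If either hazard rate tends to zero, then Proposition 5.1 or its mirror image applies. Thus, with two strategies and hazard rates that have limits, (N) is necessary as well as sufficient for uniform selection under small noise.

Critical tilts are also unavoidable: an isolated player mixes at the tilt that makes him indifferent, however small the noise. The status of the speed bias is less clear. Theorems 4.3 and 4.4 remove it in each classical limit, but we do not know whether Theorem 4.3 holds with a constant independent of the game.

## Appendix

**Proof of Lemma 2.1.** Under logit choice, the odds $q(z)/(1-q(z))$ are proportional to $e^{z/\eta}$. This proves the first claim.

For the second, we use the following isoperimetric inequality [7]. If $\nu$ has a log-concave density, there is a $c>0$ such that every Borel set $E$ satisfies
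$$\liminf_{r\downarrow0}\frac{\nu(E^r)-\nu(E)}{r}\ge c\,\nu(E)\big(1-\nu(E)\big),$$
where $E^r$ is the Euclidean $r$-neighborhood of $E$. Let $E$ be the event in (1). The difference of the two maxima is 2-Lipschitz in $\varepsilon$, so $\nu(E^r)\le q(z+2r)$. Hence $2q'\ge cq(1-q)$. □

We next relate the tilt to the bonus in (1). Take $\pi_s=F^i_s(x)+hs$. Raising $h$ by $z>0$ improves every strategy $s\ge l$ by at least $z$ relative to every strategy $s<l$. Therefore
$$p^i_l(x)=q(0)\qquad\text{and}\qquad\partial_hp^i_l(x)\ge q'(0).\tag{4}$$

An *upward move* by player $i$ replaces $x_i$ with $x_i\vee b^i(x,\varepsilon)$, and a *downward move* replaces it with $x_i\wedge b^i(x,\varepsilon)$. Let $K_i^+$ and $K_i^-$ be the corresponding Markov operators on functions $u:S\to\mathbf R$, and put
$$U=\sum_i(K_i^+-\mathrm{Id}),\qquad D=\sum_i(K_i^--\mathrm{Id}).$$
The generator of $X_t$ is $L=(1+\theta)U+(1-\theta)D$.

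For each fixed shock, both moves are increasing maps from $S$ to $S$. Since $L=2n(K-\mathrm{Id})$ for a convex combination $K$ of the operators $K^\pm_i$, the semigroup $P_t=e^{tL}$ maps increasing functions to increasing functions.

Write $\nabla^i_lu(x)=u(l,x_{-i})-u(l-1,x_{-i})$, so that
$$u(s,x_{-i})=u(0,x_{-i})+\sum_{l=1}^{k_i}1_{\{s\ge l\}}\nabla^i_lu(x).\tag{5}$$
It follows that
$$Uu=\sum_i\sum_{l>x_i}p^i_l\,\nabla^i_lu,\qquad Du=-\sum_i\sum_{1\le l\le x_i}(1-p^i_l)\,\nabla^i_lu.\tag{6}$$
Finally, define
$$\Gamma=U-D=\partial_\theta L,\qquad Ru=\sum_i\sum_{l=1}^{k_i}p^i_l(1-p^i_l)\nabla^i_lu,\qquad Qu=L(u^2)-2uLu.$$
If $u$ is increasing, then $\Gamma u$ and $Ru$ are nonnegative. The quantity $Qu(x)$ is the sum, over transitions from $x$, of the rate times the squared change in $u$.

**Lemma A.1.** *Assume* (SC), *and let $u:S\to[0,1]$ be increasing. Then:*

(i) $L\Gamma u-\Gamma Lu\le2Ru$.

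(ii) $Qu\le\frac32\Gamma u$ *and* $Qu\le\frac32\big((\Gamma u)^2+Ru\big)$.

(iii) *Under* (N), $Ru\le2\kappa\,(\partial_hL)u$.

**Proof.** (i) Expanding the products gives
$$\Gamma L-L\Gamma=2(UD-DU)=2\sum_{i,j}\big(K_i^+K_j^--K_j^-K_i^+\big).$$
Fix $x$, $i$, and $j$. Draw independent shocks $\varepsilon$ for $i$'s upward move and $\varepsilon'$ for $j$'s downward move. Let $x'$ be the profile that results when the upward move comes first, and $x''$ the profile that results when it comes second. Then
$$(K_i^+K_j^--K_j^-K_i^+)u(x)=E[u(x')-u(x'')].$$
Put $b=b^i(x,\varepsilon)$ and $b'=b^j(x,\varepsilon')$. Choices are increasing in the profile. So after the upward move $j$'s choice is at least $b'$, and after the downward move $i$'s choice is at most $b$.

If $i\ne j$, it follows that $x'_i=x_i\vee b\ge x''_i$ and $x'_j\ge x_j\wedge b'=x''_j$. The other coordinates are unchanged, so this term is nonnegative.

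If $i=j$, it follows that
$$x'_i\ge(x_i\vee b)\wedge b',\qquad x''_i\le(x_i\wedge b')\vee b.$$
Fix $l\ge1$ and write $p=p^i_l(x)$. If $l\le x_i$, then $P(x'_i\ge l)\ge p$ and $P(x''_i\ge l)\le2p-p^2$. If $l>x_i$, then $P(x'_i\ge l)\ge p^2$ and $P(x''_i\ge l)\le p$. In both cases the difference is at least $-p(1-p)$. By (5), the terms with $i=j$ sum to at least $-Ru(x)$. This proves (i).

(ii) Let $Y_i=u(b^i(x,\varepsilon),x_{-i})-u(x)$. Then
$$Qu(x)\le(1+|\theta|)\sum_iEY_i^2,\qquad\Gamma u(x)=\sum_iE|Y_i|.\tag{7}$$
The first bound follows from $|Y_i|\le1$. For the second, let $Y_i'$ be an independent copy of $Y_i$. Since $|Y_i-Y'_i|\le1$, (5) gives
$$\operatorname{Var}Y_i=\tfrac12E(Y_i-Y_i')^2\le\tfrac12E|Y_i-Y_i'|=\sum_lp^i_l(1-p^i_l)\nabla^i_lu.$$
It remains only to note that $\sum_i(EY_i)^2\le(\Gamma u)^2$.

(iii) By (6) and $|\theta|\le\frac12$, we have $(\partial_hL)u\ge\frac12\sum_{i,l}(\partial_hp^i_l)\nabla^i_lu$. Now apply (4) and (N). □

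The next lemma is the main step. Fix an initial profile that does not depend on $(\theta,h)$, a time $t>0$, and an increasing function $f:S\to[0,1]$. Let
$$\phi(\theta,h)=Ef(X_t),\qquad u_s=P_{t-s}f,\qquad M_s=u_s(X_s)\quad(0\le s\le t).$$
Each $u_s$ is increasing and takes values in $[0,1]$. By Dynkin's formula,
$$M_s\quad\text{and}\quad M_s^2-\int_0^sQu_r(X_r)\,dr\quad\text{are martingales.}\tag{8}$$
Duhamel's formula for the derivative of a matrix exponential gives
$$\partial_\theta\phi=\int_0^tE\,\Gamma u_s(X_s)\,ds,\qquad\partial_h\phi=\int_0^tE\,(\partial_hL)u_s(X_s)\,ds.\tag{9}$$
Both derivatives are continuous and nonnegative.

**Lemma A.2.** *Assume* (SC) *and* (N). *For all $0<T\le t$ and $a>0$,*
$$E\operatorname{Var}\big(f(X_t)\mid X_T\big)\le\Big(\frac{3a}2+\frac1{4aT}\Big)\partial_\theta\phi+\Big(3+\frac1a\Big)\kappa\,\partial_h\phi.\tag{10}$$
*Moreover,*
$$\operatorname{Var}f(X_t)\le\tfrac32\,\partial_\theta\phi,\qquad E\,\Gamma f(X_t)\le\frac1t\,\partial_\theta\phi+4\kappa\,\partial_h\phi.\tag{11}$$

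**Proof.** Let $G_s=\Gamma u_s(X_s)\ge0$, which is the pending influence of Section 3. Put $\gamma=\int_0^tEG_s\,ds$ and $\rho=\int_0^tE\,Ru_s(X_s)\,ds$. By (9) and Lemma A.1(iii),
$$\gamma=\partial_\theta\phi,\qquad\rho\le2\kappa\,\partial_h\phi.\tag{12}$$
The first bound in (11) follows from (8) and Lemma A.1(ii).

Since $\partial_su_s=-Lu_s$, Lemma A.1(i) gives $(\partial_s+L)\Gamma u_s\le2Ru_s$. Hence
$$G_s-2\int_0^sRu_r(X_r)\,dr$$
is a supermartingale. So for each fixed $s$ and each stopping time $\tau$ with values in $[s,t]$,
$$EG_\tau\le EG_s+2\rho.\tag{13}$$
Taking $\tau=t$ and averaging over $s\in[0,t]$ proves the second bound in (11).

Now fix $s\in[0,T]$. Let $\tau$ be the first time in $[s,t]$ at which $G\ge a$, with $\tau=t$ if there is no such time. By right continuity, $G_\tau\ge a$ on $\{\tau<t\}$. Thus (13) implies that
$$P(\tau<t)\le\frac{EG_s+2\rho}{a}.$$
For $s\le r<\tau$ we have $G_r^2\le aG_r$. By (8) and Lemma A.1(ii),
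$$E(M_\tau-M_s)^2=E\int_s^\tau Qu_r(X_r)\,dr\le\tfrac32(a\gamma+\rho).$$
Given the history up to $\tau$, the variance of $M_t$ is at most $\frac14$, and it is zero if $\tau=t$. Hence $E(M_t-M_\tau)^2\le\frac14P(\tau<t)$. Because martingale increments are orthogonal,
$$E\operatorname{Var}\big(f(X_t)\mid X_T\big)=E(M_t-M_T)^2\le E(M_t-M_s)^2\le\tfrac32(a\gamma+\rho)+\frac{EG_s+2\rho}{4a}.$$
The average of $EG_s$ over $s\in[0,T]$ is at most $\gamma/T$. Averaging the last display and applying (12) yields (10). □

**Proof of Theorem 3.1.** Put $w=\theta_1-\theta_0$ and $\delta=h_1-h_0$, and let
$$c=\sqrt{\frac{\kappa}{w\delta}},\qquad a=wc.$$
Then $\kappa/\delta=ac$. Consider the parameters $(\theta_0+wz,\,h_0+\delta z)$ for $z\in[0,1]$, and take $f=1_A$. Let $\psi_t(z)$ be the value of $\phi$ at these parameters, and let $\psi(z)$ be the stationary probability of $A$. Note that
$$\psi_t'=w\,\partial_\theta\phi+\delta\,\partial_h\phi.$$

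We claim that
$$E\operatorname{Var}\big(f(X_t)\mid X_T\big)\le\Big(4c+\frac1{4awT}\Big)\psi_t'.\tag{14}$$
If $a\le1$, this follows from (10), since $\frac{3a}2=\frac32cw$ and $(3+\frac1a)\kappa=(3a+1)c\delta\le4c\delta$. If $a>1$, it follows from the first bound in (11), since then $\frac32\le\frac32cw$.

Integrate (14) over an interval $[z_1,z_2]\subseteq[0,1]$ and let $t\to\infty$. By ergodicity, for each $z$ the left side of (14) tends to $\psi(1-\psi)$, and $\psi_t(z)$ tends to $\psi(z)$. Using bounded convergence, and then letting $T\to\infty$, we obtain
$$\int_{z_1}^{z_2}\psi(1-\psi)\,dz\le4c\big(\psi(z_2)-\psi(z_1)\big).$$
The stationary distribution is a smooth function of the transition rates, so $\psi$ is continuously differentiable. It takes values in $(0,1)$. We conclude that
$$\frac{d}{dz}\log\frac{\psi}{1-\psi}=\frac{\psi'}{\psi(1-\psi)}\ge\frac1{4c}.$$
Integrating over $[0,1]$ proves the theorem. □

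**Proof of Theorem 4.1.** Along the line (3), the derivative of $\phi$ is $\omega\,\partial_\theta\phi+\partial_h\phi$. Both terms are nonnegative and $0\le\phi\le1$, so
$$\int_I\partial_\theta\phi\,dh\le\frac1\omega,\qquad\int_I\partial_h\phi\,dh\le1.\tag{15}$$
Integrating (10) and minimizing over $a$, we find that
$$\int_IE\operatorname{Var}\big(f(X_t)\mid X_T\big)\,dh\le3\kappa+\sqrt{\frac{6\kappa}\omega+\frac3{2\omega^2T}}.$$
If $\omega\kappa\le\frac14$, then $3\kappa\le\frac32\sqrt{\kappa/\omega}$. As $\frac32+\sqrt6<4$, the integral is at most $\sigma+2/(\omega\sqrt T)$. If $\omega\kappa>\frac14$, this bound is trivial, because $I$ has length at most $1/\omega<\sigma$.

Let $\chi_l=P(X_{t,i}\ge l\mid X_T)$. The definition of $\hat x_i$ gives
$$P(X_{t,i}\ne\hat x_i\mid X_T)\le\sum_{l=1}^{k_i}\min(\chi_l,1-\chi_l)\le2\sum_{l=1}^{k_i}\chi_l(1-\chi_l).$$
Applying the variance bound to each $f=1_{\{x_i\ge l\}}$ proves the first claim.

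For the second, take $f(x)=x_i/k_i$. By (7) and (2), $\Gamma f(x)\ge\alpha/k_i$ whenever $x_i$ is not a best response to $x$. Now integrate the second bound in (11) and use (15). □

**Proof of Theorem 4.2.** Fix $i$, and let $\chi_l(h)=\mu^{\theta,h}(x_i\ge l)$, so that $\chi_0=1$ and $\chi_{k_i+1}=0$. For $1\le l\le k_i$ and $h<h'$ in $I$, Theorem 3.1 gives
$$\log\frac{\chi_l(h')}{1-\chi_l(h')}-\log\frac{\chi_l(h)}{1-\chi_l(h)}\ge\frac{h'-h}\sigma.\tag{16}$$
So each of these functions equals $\frac12$ at no more than one point. Take these points as the critical tilts, and let $x^*_i(h)$ be the largest $l$ with $\chi_l(h)\ge\frac12$. This is increasing in $h$.

Fix $h$, and write $d=d_i(h)$, $s=x_i^*(h)$, and $\mu=\mu^{\theta,h}$. We may assume that $d>0$. If $s<k_i$, then $\chi_{s+1}(h)<\frac12$. Continuity and the definition of $d$ give $\chi_{s+1}(h+d)\le\frac12$, and so (16) implies that $\chi_{s+1}(h)\le e^{-d/\sigma}$. Symmetrically, $1-\chi_s(h)\le e^{-d/\sigma}$. Thus
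$$\mu(x_i\ne s)\le2e^{-d/\sigma}.$$

In stationarity, the flow out of $\{x_i=s\}$ equals the flow into it. The inflow is at most $\frac32\mu(x_i\ne s)$. Let $W$ be the event that $x_i=s$ but $s$ is not a best response. By (2), the outflow is at least $\frac\alpha2\mu(W)$. Since $\alpha\le\frac12$,
$$\mu(x_i\ne s)+\mu(W)\le\Big(1+\frac3\alpha\Big)2e^{-d/\sigma}\le\frac7\alpha\,e^{-d/\sigma}.$$

For the last claim, a union bound shows that with probability at least $1-\zeta>0$, the profile is $x^*(h)$ and every player is best responding. □

**Proof of Theorem 4.3.** We use the Markov chain tree formula [10, Chapter 6]. It says that the stationary probability of $x$ is proportional to the sum, over spanning trees directed toward $x$, of the product of the $|S|-1$ transition rates along the tree's edges.

Changing $\theta$ from $0$ to $w\in(0,\frac12]$ multiplies each rate by $1+w$ or $1-w$. Hence for every event $A\ne\emptyset,S$,
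$$|\Lambda_A(w,h)-\Lambda_A(0,h)|\le(|S|-1)\log\frac{1+w}{1-w}\le3|S|w.$$
If $A$ is increasing, Theorem 3.1 now gives
$$\Lambda_A(0,h+\delta)-\Lambda_A(0,h)\ge\frac14\sqrt{\frac{w\delta}\kappa}-3|S|w.$$
For $0<\delta\le288|S|^2\kappa$, choose $w=\delta/(576|S|^2\kappa)$. The right side then equals $\delta/(192|S|\kappa)$. Subdividing extends this bound to all $\delta>0$. So (16) holds with $\sigma=192|S|\kappa$, and the rest of the proof of Theorem 4.2 applies unchanged. □

For Theorem 4.4 we need a bound on the influence of a single player. Call two profiles *neighbors* if they differ in one coordinate, and write $\mathrm{KL}$ for relative entropy.

**Lemma A.3.** *Assume* (SC), *and let $\theta=0$. Suppose that $\beta,\lambda>0$ are such that for all $h\in I$, all $i$ and $l$, and all neighbors $x,x'$,*
$$\partial_hp^i_l(x)\ge\beta,\qquad\sum_j\mathrm{KL}\big(B^j(x)\,\|\,B^j(x')\big)\le\lambda^2.$$
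*If $f:S\to[0,1]$ is increasing and differs by at most $\ell$ between neighbors, then*
$$\int_I\operatorname{Var}_{\mu^{0,h}}(f)\,dh\le\frac{\ell+\lambda}\beta.$$

**Proof.** Generate the process using a rate $n$ Poisson clock. At each ring, a uniformly chosen player $j$ draws a new strategy from $B^j$.

Let $x$ and $x'$ differ only for player $i$. Starting from each, record the revising players and their new strategies, up to and including $i$'s first revision. The length of this record is geometric with mean $n$. After any common incomplete record, the two current profiles are still neighbors, so the conditional relative entropy of the next entry is at most $\lambda^2/n$. By the chain rule, the laws of the two records have relative entropy at most $\lambda^2$.

By Pinsker's inequality, the records can be coupled to agree with probability at least $1-\lambda$. Use the same clock for both processes, and let them move together once they meet. When the records agree, the profiles are neighbors before $i$ revises and identical afterward. Therefore
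$$|P_sf(x)-P_sf(x')|\le\ell+\lambda\quad\text{for all }s\ge0.$$

By (7) and (6),
$$Qu_s\le(\ell+\lambda)\,\Gamma u_s\le(\ell+\lambda)\sum_{i,l}\nabla^i_lu_s\le\frac{\ell+\lambda}\beta\,(\partial_hL)u_s.$$
Thus (8) and (9) give $\operatorname{Var}f(X_t)\le\beta^{-1}(\ell+\lambda)\,\partial_h\phi$. Integrate over $I$ and let $t\to\infty$. □

**Proof of Theorem 4.4.** We verify the hypotheses of Lemma A.3. The tilted payoff vectors $\pi$ lie in a compact set that does not depend on $N$. Write $v_s=\pi_s+\varepsilon_s$. For $0<z\le1$, consider the shocks satisfying
$$0\le v_{l-1}\le1,\qquad v_{l-1}-z<v_l<v_{l-1},\qquad-3\le v_s\le-2\ \text{ for all other }s.$$
They form a set of volume $z$, contained in a fixed compact set on which the densities are bounded below by some $\beta>0$. These shocks count toward $q(z)$ in (1) but not toward $q(0)$. Hence $q'(0)\ge\beta$, and (4) gives $\partial_hp^i_l\ge\beta$.

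The choice probabilities $\tilde B^{p,h}(y)$ are bounded away from zero and Lipschitz in $y$, uniformly in $h\in I$. Neighboring profiles have population states at distance $O(1/N)$. Since $\mathrm{KL}(B\|B')\le\sum_s(B_s-B'_s)^2/B'_s$, each of the $O(N)$ agents contributes $O(N^{-2})$ to the entropy sum. So we can take $\lambda=O(N^{-1/2})$.

Apply Lemma A.3 to the fraction of population $p$ playing at least $l$, for which $\ell\le1/N$. The state $y$ is a fixed affine function of these finitely many fractions, so the first claim follows.

Let $V^h(y)$ be the right side of (P), and put $\bar y^N(h)=E^{N,h}y$. The expected rate of change of the population state is $V^h(y)$, so stationarity gives $E^{N,h}V^h(y)=0$. As $V^h$ is Lipschitz, there is a constant $C'$ with
$$|V^h(\bar y^N(h))|\le C'E^{N,h}|y-\bar y^N(h)|.$$

By the first claim, every sequence of population sizes tending to infinity has a subsequence along which the right side tends to zero for almost every $h$. For such $h$, every limit point of $\bar y^N(h)$ along the subsequence lies in $PE(h)$. So the integrand in the second claim tends to zero almost everywhere along the subsequence. This integrand is bounded, and it is measurable because $PE$ has a closed graph. Bounded convergence completes the proof. □

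**Proof of Proposition 5.1.** For large $c$, let $J=\lceil1/H(c)\rceil$. There are $J$ leaders, each with $F_1-F_0=-c$. Let $A$ be the event that some leader plays 1. There are also $J$ followers, each with $F_1-F_0=c'$ on $A$ and $F_1-F_0=-c'$ off $A$, where $c'>0$. This game is supermodular.

Write $\mu=\mu^{\theta,h}$ and $p=H(c-h)$. The leaders are independent two-state chains, each playing 1 with stationary probability
$$\frac{(1+\theta)p}{(1+\theta)p+(1-\theta)(1-p)}.$$
Since $H$ is monotone and the shocks are long-tailed, $Jp\to1$ as $c\to\infty$, uniformly in $h\in I$. Hence
$$\mu(A^c)\to\exp\Big(-\frac{1+\theta}{1-\theta}\Big)\in[e^{-3},e^{-1/3}],$$
uniformly in both parameters. Fix $c$ so large that $\mu(A)$ and $\mu(A^c)$ always exceed $0.04$.

Now let $c'\to\infty$. A follower's probability of choosing 1 converges uniformly to $1_A$. For a follower $i$, balancing the stationary flows between his two strategies gives
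$$(1+\theta)\,\mu(x_i=0,\,A)=(1-\theta)\,\mu(x_i=1,\,A^c)+o(1).$$
Since $|\theta|\le\frac12$, it follows that $\mu(A)\le3\mu(x_i=1)+o(1)$ and $\mu(A^c)\le3\mu(x_i=0)+o(1)$. For large $c'$, both of the follower's strategies therefore have probability at least $\frac1{100}$. □

## References

[1] D. Bakry, M. Émery, Diffusions hypercontractives, in: Séminaire de Probabilités XIX, Springer, Berlin, 1985, pp. 177–206.

[2] M. Benaïm, M.W. Hirsch, Stochastic approximation algorithms with constant step size whose average is cooperative, Ann. Appl. Probab. 9 (1999) 216–241.

[3] M. Benaïm, J.W. Weibull, Deterministic approximation of stochastic evolution in games, Econometrica 71 (2003) 873–903.

[4] C.H. Bennett, G. Grinstein, Role of irreversibility in stabilizing complex and nonergodic behavior in locally interacting discrete systems, Phys. Rev. Lett. 55 (1985) 657–660.

[5] J. van den Berg, Sharpness of the percolation transition in the two-dimensional contact process, Ann. Appl. Probab. 21 (2011) 374–395.

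[6] L.E. Blume, The statistical mechanics of strategic interaction, Games Econ. Behav. 5 (1993) 387–424.

[7] S.G. Bobkov, Isoperimetric and analytic inequalities for log-concave probability measures, Ann. Probab. 27 (1999) 1903–1921.

[8] S.G. Bobkov, C. Houdré, Weak dimension-free concentration of measure, Bernoulli 6 (2000) 621–632.

[9] D. Foster, H.P. Young, Stochastic evolutionary game dynamics, Theoretical Population Biol. 38 (1990) 219–232.

[10] M.I. Freidlin, A.D. Wentzell, Random Perturbations of Dynamical Systems, second ed., Springer, New York, 1998.

[11] G. Grimmett, The Random-Cluster Model, Springer, Berlin, 2006.

[12] J. Hofbauer, W.H. Sandholm, Evolution in games with randomly disturbed payoffs, J. Econ. Theory 132 (2007) 47–69.

[13] M. Kandori, G.J. Mailath, R. Rob, Learning, mutation, and long run equilibria in games, Econometrica 61 (1993) 29–56.

[14] M. Kandori, R. Rob, Evolution of equilibria in the long run: a general theory and applications, J. Econ. Theory 65 (1995) 383–414.

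[15] N.S. Kukushkin, S. Takahashi, T. Yamamori, Improvement dynamics in games with strategic complementarities, Int. J. Game Theory 33 (2005) 229–238.

[16] T. Melliti, D. Regnault, A. Richard, S. Sené, On the convergence of Boolean automata networks without negative cycles, in: Lecture Notes in Computer Science, vol. 8155, Springer, Berlin, 2013, pp. 124–138.

[17] A. Montanari, A. Saberi, Convergence to equilibrium in local interaction games and Ising models, arXiv:0812.0198, 2008.

[18] E.F. Moore, C.E. Shannon, Reliable circuits using less reliable relays, J. Franklin Inst. 262 (1956) 191–208.

[19] D. Okada, O. Tercieux, Log-linear dynamics and local potential, J. Econ. Theory 147 (2012) 1140–1164.

[20] Y. Peres, P. Winkler, Can extra updates delay mixing?, Commun. Math. Phys. 323 (2013) 1007–1016.

[21] L. Russo, An approximate zero-one law, Z. Wahrsch. Verw. Gebiete 61 (1982) 129–139.

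[22] W.H. Sandholm, M. Staudigl, Large deviations and stochastic stability in the small noise double limit, Theoretical Econ. 11 (2016) 279–355.

[23] H.P. Young, The evolution of conventions, Econometrica 61 (1993) 57–84.
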